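\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbb X}
\newcommand{\U}{\mathbb U}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Blocklength Cost of Imperfect Empirical Coordination in Cascade Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Delta_n$ be the least expected total variation between a target distribution and the joint type of the actions in a cascade network at blocklength $n$. Mylonakis, Stavrou and Skoglund identified its limit $D$. We determine how this limit is approached, for finite alphabets, positive rates and any number of hops. For every target, $\Delta_n=D+a/\sqrt n+o(1/\sqrt n)$. For every target of full support, $\Delta_n=D+a/\sqrt n+b(\log n)/n+O((\log\log n)/n)$. For these targets the remainder is $O(1/n)$ at almost all rates, and at all rates if there are two nodes. The constant $a$ is a Gaussian mean width, and $b$ counts the statistics of the joint type that a good code must hold fixed. Both expansions extend to convex Lipschitz fidelity criteria, the second under a regularity condition.
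\end{abstract}

\section{Introduction}

Nodes that act together over rate-limited links can be judged by the joint type of their actions. Cuff, Permuter and Cover \cite{cuff} found, for several networks, the rates at which this type can be made to converge to a target distribution. When the rates are too small for that, one can still ask for a small expected distance to the target. Kramer and Savari \cite{kramer} solved this problem for two nodes, and Raginsky \cite{raginsky} treated general alphabets.

Mylonakis, Stavrou and Skoglund \cite[Theorem 1]{mss} reduced this \emph{imperfect} coordination problem to the perfect one: expected total variation $\Delta$ is asymptotically attainable exactly when some distribution within distance $\Delta$ of the target can be coordinated perfectly. They proved the theorem for the cascade network, and later applied the framework to other networks \cite{mssmd,mssremote}. For the cascade at positive rates, the theorem gives a single-letter formula $D$ for the limit of the optimal expected distance $\Delta_n$. It gives no estimate of $\Delta_n-D$.

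The closest refinement is due to Massicot, Cervia and Le Treust \cite{massicot}. They consider two nodes, a generic target, a fixed error probability, and an entrywise tolerance that vanishes more slowly than $n^{-1/2}$. They show that the second-order term of the rate is a quantile of a maximum of Gaussian variables, indexed by Lagrange multipliers. The term of order $(\log n)/n$ is left undetermined. Logarithmic terms are known in lossy source coding, where the fidelity criterion is linear in the joint type. For expected distortion at a fixed rate, Zhang, Yang and Wei \cite{zyw} proved, under regularity assumptions, that
\begin{equation}
\Delta_n=D(R)+|D'(R)|\,\frac{\log n}{2n}+o\Big(\frac{\log n}{n}\Big).\label{eq:zyw}
\end{equation}
For a fixed excess-distortion probability, see \cite{kv} for the second-order term, \cite{tan} for the third-order term, and \cite{niw} for second-order results on successive refinement.

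In this paper, we sharpen the cascade theorem of \cite{mss} to an asymptotic expansion, with any number of hops. We find the $n^{-1/2}$ term for every target, and the $(\log n)/n$ term for every target of full support. The answer differs from \eqref{eq:zyw} in two ways, already for two nodes. The gap $\Delta_n-D$ can have order $n^{-1/2}$ on a whole interval of rates with $D>0$. Moreover, on alphabets of size $\ell$, the logarithmic term can be $(\ell-1)^2$ times the one in \eqref{eq:zyw}. For regular linear criteria, our result gives \eqref{eq:zyw} with remainder $O(1/n)$, together with a multi-hop version. We do not treat networks other than cascades, and our logarithmic term covers a target with zeros only if it satisfies Definition~\ref{def:regular}.

Several ingredients come from earlier work. The form of the $n^{-1/2}$ term is the one found in \cite{massicot}, and is familiar in stochastic programming \cite{shapiro}. Steering the fluctuations of the joint type according to the source type appears in \cite{lili}. Our converse uses a change of measure of the kind used in \cite{zyw,kv}, and our covering lemma is a second moment argument on a tree, as in \cite{lyons}. The main new step is the dimension count in Definition~\ref{def:rigid}, with a code construction and a converse that both attain it.

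\section{Definitions}

Alphabets are finite and logarithms are natural. We write $|h|$ for the maximum norm of a vector and $\ip{f}{h}$ for the standard inner product. Subscripts such as $h_X$ denote marginals, also for signed vectors. The class of sequences of type $\sigma$ is $\T_\sigma$.

The network has nodes $0,1,\dots,L$. Node $0$ observes $X^n$, which is i.i.d.\ with law $p_0>0$ on $\X$, where $|\X|\ge2$. Node $j\ge1$ receives a message from node $j-1$ at rate $R_j>0$ and produces actions $Y_j^n$. Put $R=(R_1,\dots,R_L)$ and
\[
U_j=(Y_j,\dots,Y_L),\qquad U=U_1,
\]
with alphabets $\U_j$ and $\U$. Let $U_{L+1}$ be a constant. The set-up of \cite{mss} is $L=2$, with $U_1=(Y,Z)$ and $U_2=Z$. For a distribution $\tau$ on $\X\times\U$, let $I_j(\tau)$ be the mutual information $I(X;U_j)$ under $\tau$. We write $\F(X,U_j)$ for the space of real functions on $\X\times\U$ that depend only on $(x,u_j)$, and define $\F(X)$ and $\F(U_j)$ in the same way.

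\begin{definition}[Coordination code \cite{cuff}]
In a code of blocklength $n$, message $j$ takes at most $e^{nR_j}$ values. Message $1$ is a function of $X^n$. The actions $Y_j^n$ and message $j+1$ are functions of message $j$.
\end{definition}

Thus $U^n$ lies in a \emph{codebook} $\mathcal C\subseteq\U^n$ whose projections $\mathcal C_j\subseteq\U_j^n$ satisfy $|\mathcal C_j|\le e^{nR_j}$. Conversely, any rule that selects a word of such a codebook from $X^n$ is a code, because link $j$ can carry the index of $U_j^n$ in $\mathcal C_j$.

Let $P$ be the joint type of $(X^n,U^n)$, let $Q=P_X$, and let $W_n=\sqrt n(Q-p_0)$. Let $W$ be a centered Gaussian vector with covariance $\mathrm{diag}(p_0)-p_0p_0^{\mathsf T}$. It is nondegenerate on the space $\mathbb W=\{w\in\mathbb R^{\X}:\sum_xw(x)=0\}$.

\begin{definition}[Fidelity]
A fidelity criterion is a convex Lipschitz function $\phi$ on the distributions on $\X\times\U$. We set
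\[
\Delta_n\triangleq\min_{\text{codes}}\E\,\phi(P).
\]
For $0<\epsilon<1$, let $\Delta_n(\epsilon)$ be the least $\Delta$ for which some code has $\Pr\{\phi(P)>\Delta\}\le\epsilon$.
\end{definition}

The criterion of \cite{mss} is $\phi(\tau)=\|\tau-p\|_{TV}=\frac12\sum_{x,u}|\tau(x,u)-p(x,u)|$, for a target $p$ with $p_X=p_0$.

\begin{definition}[Distortion-rate function]
We set
\[
D(Q,R)\triangleq\min\{\phi(\tau):\tau_X=Q,\ I_j(\tau)\le R_j\text{ for all }j\},\qquad D\triangleq D(p_0,R).
\]
A \emph{minimizer} is a distribution that attains $D(p_0,R)$.
\end{definition}

Conditional entropy is concave in the joint distribution. Hence $\min\{\phi(\tau):\tau_X=Q,\ H_\tau(X|U_j)\ge\gamma_j\ \forall j\}$ is a convex function of $(Q,\gamma)$, and it is finite when all $\gamma_j\le H(Q)$. Substituting $\gamma_j=H(Q)-R_j$ gives $D(Q,R)$. Since $p_0>0$ and $R_j>0$, we are at an interior point of the domain. It follows that $D(\cdot,\cdot)$ is Lipschitz near $(p_0,R)$, and that
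\begin{equation}
D(p_0+w,R)=D+\psi(w)+o(|w|),\qquad w\in\mathbb W,\label{eq:psi}
\end{equation}
for a convex, positively homogeneous function $\psi$. Our first constant is
\[
a\triangleq\E\,\psi(W).
\]
Since $2a=\E[\psi(W)+\psi(-W)]$, we have $a\ge0$, with equality exactly when $\psi$ is linear.

The remaining definitions are needed only for the logarithmic term.

\begin{definition}[Regularity]\label{def:regular}
The triple $(p_0,\phi,R)$ is \emph{regular} if the following hold.
\begin{enumerate}
\item Every minimizer has a strictly positive $U$-marginal.
\item There are a strictly positive minimizer $q$ and functions $f_1,\dots,f_m$ on $\X\times\U$ such that
\begin{equation}
\phi(\tau)=D+\max_i\ip{f_i}{\tau-q}+O(|\tau-q|^2)\quad\text{as }\tau\to q.\label{eq:pieces}
\end{equation}
\end{enumerate}
\end{definition}

An expansion of the form \eqref{eq:pieces} holds whenever $\phi$ is a maximum of finitely many $C^2$ functions. In particular, it holds for total variation. For a regular triple, fix $q,f_1,\dots,f_m$ and put
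\[
\imath_j(x,u)=\log\frac{q(x|u_j)}{p_0(x)},\qquad J=\{j:I_j(q)=R_j\}.
\]

\begin{definition}[Multipliers]
Let $A$ be the set of pairs $(\lambda,s)$, with $\lambda$ a probability vector on $\{1,\dots,m\}$ and $s\in[0,\infty)^J$, such that
\begin{equation}
\alpha_{\lambda,s}\triangleq\sum_i\lambda_if_i+\sum_{j\in J}s_j\imath_j\ \in\ \F(X).\label{eq:dual}
\end{equation}
\end{definition}

Lemma~\ref{lem:lp} in the Appendix shows that $A$ is a nonempty polytope and that $\psi(w)=\max_A\ip{\alpha_{\lambda,s}}{w}$. The functions $\alpha_{\lambda,s}$, taken modulo constants, therefore form a polytope. Let $\alpha_1,\dots,\alpha_N$ represent its vertices, and put
\[
\Omega_v=\{w\in\mathbb W:\ip{\alpha_v}{w}>\ip{\alpha_{v'}}{w}\ \forall v'\ne v\},\qquad
A_v=\{(\lambda,s)\in A:\alpha_{\lambda,s}-\alpha_v\text{ is constant}\}.
\]
The sets $\Omega_v$ are nonempty open cones, and they cover $\mathbb W$ outside finitely many hyperplanes. Let $K_v$ be the set of $i$ with $\lambda_i>0$ somewhere on $A_v$. Let $J_v$ be the set of $j$ with $s_j>0$ somewhere on $A_v$.

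\begin{definition}[Rigid statistics]\label{def:rigid}
The space of rigid statistics of the cone $\Omega_v$ is
\[
\Lambda_v\triangleq\mathrm{span}\{1,\ f_i-\alpha_v\ (i\in K_v),\ \imath_j\ (j\in J_v)\}.
\]
We set
\[
k_{j,v}\triangleq\dim\big(\Lambda_v\cap\F(X,U_j)\big)-\dim\big(\Lambda_v\cap\F(U_j)\big),
\]
\[
\beta_v\triangleq\frac12\max_{(\lambda,s)\in A_v}\sum_{j\in J}s_jk_{j,v},\qquad
b\triangleq\sum_v\beta_v\Pr\{W\in\Omega_v\}.
\]
\end{definition}

\section{Main result}

We first describe where the terms of the expansion come from. The source type fluctuates on the scale $n^{-1/2}$, and a code can attain about $D(Q,R)$ when this type is $Q$. If $D(\cdot,R)$ has a corner at $p_0$, the fluctuations do not cancel in the mean. This produces the term $a/\sqrt n$.

Now suppose that $W_n\in\Omega_v$. Our converse shows that a good code must keep $n\ip gP$ within $O(\log n)$ of a fixed value for each $g\in\Lambda_v$, although such a statistic normally fluctuates by $\sqrt n$. Statistics of $U_j^n$ alone can be fixed through the choice of the codewords. Each of the other $k_{j,v}$ independent rigid statistics of $(X^n,U_j^n)$ costs $\frac12\log n$ nats on link $j$, and a nat on this link has price $s_j$. Our achievability part avoids any further logarithmic loss by randomizing the joint type in the directions that remain free.

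\begin{theorem}\label{th:main}
Let $p_0>0$, let $R_1,\dots,R_L>0$, and let $\phi$ be convex and Lipschitz.
\begin{enumerate}
\item[(a)] We have
\[
\Delta_n=\E\,D(Q,R)+O\Big(\frac{\log n}{n}\Big)=D+\frac a{\sqrt n}+o\Big(\frac1{\sqrt n}\Big).
\]
Also $\Delta_n(\epsilon)=D+z_\epsilon/\sqrt n+o(1/\sqrt n)$, where $z_\epsilon$ is the $(1-\epsilon)$-quantile of $\psi(W)$.
\item[(b)] If $(p_0,\phi,R)$ is regular, there is a constant $C$ such that, for all large $n$,
\begin{equation}
-\frac{Cr_n}{n}\ \le\ \Delta_n-\Big(D+\frac a{\sqrt n}+b\,\frac{\log n}{n}\Big)\ \le\ \frac Cn,\label{eq:main}
\end{equation}
with $r_n=\log\log n$. If $s$ is constant on each $A_v$, one can take $r_n=1$. This is the case whenever $D(p_0,\cdot)$ is differentiable at $R$.
\item[(c)] Let $\phi=\|\cdot-p\|_{TV}$, where $p_X=p_0$ and $p$ has full support. Then \eqref{eq:main} holds for every positive $R$. One can take $r_n=1$ for almost every $R$, and for every $R>0$ if $L=1$.
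\end{enumerate}
\end{theorem}

\begin{remark}
For total variation, $L=2$ and positive rates, \cite[Theorem 1]{mss} combined with \cite[Theorem 5]{cuff} is the statement $\Delta_n\to D$. Note also that \eqref{eq:main} shows that $b$ does not depend on the choice of $q$ and the $f_i$.
\end{remark}

\begin{remark}
Part (b) needs some assumption. Take $L=1$, a nonuniform binary source, Hamming distortion and $R=H(p_0)$. Then $D(Q,R)=h_2^{-1}\big((H(Q)-R)^+\big)$, where $h_2$ is the binary entropy function. Since $h_2^{-1}(z)\sim z/\log(1/z)$ as $z\to0$, part (a) gives $\Delta_n=\Theta(1/(\sqrt n\log n))$.
\end{remark}

\begin{IEEEproof}
We prove (a) and (b) here. Part (c) then follows from Lemmas~\ref{lem:regular} and~\ref{lem:tv} in Section~\ref{sec:examples}, because the convex function $D(p_0,\cdot)$ is differentiable almost everywhere.

The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $n$, the code, the source type, or the index $t$ used below. They do not depend on the auxiliary constant $B\ge1$ until it has been fixed. We take $n$ large, depending also on $B$.

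Call $Q$ \emph{typical} if $|W_n|\le\sqrt{\log n}$. By Hoeffding's inequality, this fails with probability $O(n^{-2})$.

In the regular case we use three elementary facts. By convexity and \eqref{eq:pieces}, and by the nonnegativity of relative entropy, every distribution $\tau$ satisfies
\begin{equation}
\phi(\tau)\ge D+\ip{f_i}{\tau-q},\qquad \ip{\imath_j}{\tau}\le I_j(\tau)+\KL(\tau_X\|p_0).\label{eq:tangent}
\end{equation}
Since $q>0$, Taylor's formula gives, for $\tau$ near $q$,
\begin{equation}
I_j(\tau)=I_j(q)+\ip{\imath_j}{\tau-q}+O(|\tau-q|^2).\label{eq:taylor}
\end{equation}
By Jensen's inequality, the vector $h_0=p_0\times q_U-q$ satisfies
\begin{equation}
(h_0)_X=0,\qquad\ip{\imath_j}{h_0}\le-R_j\quad(j\in J).\label{eq:slater}
\end{equation}
Let $\beta(w)=\beta_v$ on $\Omega_v$, and $\beta(w)=0$ outside the cones. For part (b) we shall bound the mean of
\[
\Gamma\triangleq n(\phi(P)-D)-\sqrt n\,\psi(W_n)-\beta(W_n)\log n.
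\]
Note that $|\Gamma|\le Cn$ always.

\medskip
\textbf{Achievability}. The codebook is a union of random codebooks supplied by Lemma~\ref{lem:cover} in the Appendix. The encoder selects a word that minimizes $\phi(P)$. We use the following consequence of permutation symmetry. Let $x^n$ have type $Q$, and draw $u^n$ uniformly among the sequences that have joint type $\tau$ with $x^n$. Then $u_j^n$ is uniform on the $|\T_\sigma|/|\T_Q|$ sequences that have joint type $\sigma=\tau_{XU_j}$ with $x^n$.

\emph{Step 1: one codebook for each source type.} For each typical $Q$, take a distribution that attains $D(Q,R')$, where $R'_j=R_j-B(\log n)/n$. Round it to a type $\tau$ with $\tau_X=Q$, changing each entry by at most $1/n$. Entropies change by $O((\log n)/n)$, so
\[
nI_j(\tau)\le nR_j-(B-C)\log n,\qquad \phi(\tau)\le D(Q,R)+CB\frac{\log n}n.
\]
Let $\mu$ be uniform on $\T_{\tau_U}$. For $x^n\in\T_Q$, let $\kappa$ be uniform on the sequences that have joint type $\tau$ with $x^n$. By the usual bounds on type classes \cite{ck}, the marginals on $\U_j^n$ satisfy
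\[
\kappa_j\le n^Ce^{nI_j(\tau)}\mu_j.
\]
Apply Lemma~\ref{lem:cover} with $M_j=e^{nR_j}/(2(n+1)^{|\X|})$ and a large fixed $B$. The union over $Q$ uses at most half of each message set. For every $x^n$ of typical type, with probability at least $1-n^{-2}$ over the codebook,
\begin{equation}
\phi(P)\le D(Q,R)+C\frac{\log n}n.\label{eq:coarseup}
\end{equation}
This is the construction for (a). In Steps 2--4 we assume regularity and use the other half of each message set.

\emph{Step 2: a random joint type.} For a source type $Q$, let $w=\sqrt n(Q-p_0)$. If $w\in\Omega_v$, let $\eta$ be the minimum of $1$ and the distance from $w$ to $\mathbb W\setminus\Omega_v$. If $w$ lies in no cone, let $\eta=0$. Call $Q$ \emph{inner} if it is typical and $\eta\ge(\log n)^2/\sqrt n$. For inner $Q$,
\[
t_0(Q)\triangleq\big\lceil1+|w|^2+\log(1/\eta)\big\rceil\ \le\ t_1\triangleq\lfloor2\log n\rfloor.
\]
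Fix $v$ and an integer $t$ with $1\le t\le t_1$. We construct one codebook that serves all inner $Q$ with $w\in\Omega_v$ and $t_0(Q)\le t$. Write $k_j=k_{j,v}$ and
\[
V=\Lambda_v^\perp,\qquad V^0=\{\xi\in V:\xi_X=0\}.
\]
Take $h(\cdot)$, $h^\circ$, $w^\circ$ and $\zeta$ from Lemma~\ref{lem:lp}. Let $\xi$ be uniform on a fixed ball about $0$ in $V^0$. Choose the ball so small that $h^\circ+\xi$ satisfies the strict inequalities of that lemma with a fixed margin. Since $|w^\circ|\le1/2$, we have $w-\eta w^\circ\in\Omega_v$. Put
\[
h=h(w-\eta w^\circ)+\eta(h^\circ+\xi).
\]
Then $h\in V$, $h_X=w$ and $|h|^2\le Ct$. As $\psi$ is linear on $\Omega_v$,
\begin{equation}
\begin{aligned}
\ip{f_i}h&=\psi(w)\quad(i\in K_v),&\qquad \ip{f_i}h&\le\psi(w)-c\eta\quad(i\notin K_v),\\
\ip{\imath_j}h&=0\quad(j\in J_v),&\ip{\imath_j}h&\le-c\eta\quad(j\in J\setminus J_v).
\end{aligned}\label{eq:slack}
\end{equation}
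The array
\begin{equation}
nq+(\log n)\zeta+Bt\,h_0+\sqrt n\,h\label{eq:array}
\end{equation}
has $X$-marginal $nQ$. Round it by a fixed rule to an integer array $n\tau$ with the same $X$-marginal, changing each entry by at most $1$. Then $n|\tau-q|^2\le Ct$. In particular, $\tau$ is a type whose entries are bounded away from zero.

After multiplication by $\sqrt n$, the slack in \eqref{eq:slack} is at least $c(\log n)^2$. It dominates the second and third terms of \eqref{eq:array}, which are $O(\log n)$. Hence \eqref{eq:pieces}, \eqref{eq:taylor}, \eqref{eq:slater} and the properties of $\zeta$ give, for every $\xi$,
\begin{align}
n(\phi(\tau)-D)&\le\sqrt n\,\psi(w)+\beta_v\log n+CBt,\label{eq:cost}\\
nI_j(\tau)&\le nR_j-\tfrac12k_j\log n-(BR_j-C)t\qquad(1\le j\le L).\label{eq:info}
\end{align}
For $j\in J\setminus J_v$, inequality \eqref{eq:info} follows from the slack. For $j\notin J$, it follows from $I_j(q)<R_j$.

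\emph{Step 3: counting dimensions.} Let $d_j$ be the dimension of the space of $(X,U_j)$-marginals of $V^0$. Let $d'_j$ be the dimension of the space of $U_j$-marginals of $V$. The $(X,U_j)$-marginals of $V$ have annihilator $\Lambda_v\cap\F(X,U_j)$, and its $U_j$-marginals have annihilator $\Lambda_v\cap\F(U_j)$. Its $X$-marginals fill $\mathbb W$, since they include $\Omega_v$. Thus
\[
d_j+|\X|-1=|\X||\U_j|-\dim\big(\Lambda_v\cap\F(X,U_j)\big),\qquad
d'_j=|\U_j|-\dim\big(\Lambda_v\cap\F(U_j)\big),
\]
and therefore
\begin{equation}
(|\X|-1)(|\U_j|-1)-d_j+d'_j=k_j.\label{eq:dim}
\end{equation}

The marginal $\xi_{XU_j}$ has a bounded density on a space of dimension $d_j$. Prescribing $\tau_{XU_j}$ confines it to a set of diameter $C/(\eta\sqrt n)$. So, for every type $\sigma$,
\begin{equation}
\Pr\{\tau_{XU_j}=\sigma\}\le C(\eta\sqrt n)^{-d_j}.\label{eq:spread}
\end{equation}
Let $\mathcal R_j$ be the set of all values of $\tau_{U_j}$, as both $Q$ and $\xi$ vary with $(v,t)$ fixed. The first three terms of \eqref{eq:array} do not vary. Hence $n\mathcal R_j$ consists of integer points within distance $C$ of a $d'_j$-dimensional ball of radius $C\sqrt{nt}$, and
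\begin{equation}
|\mathcal R_j|\le C(nt)^{d'_j/2}.\label{eq:count}
\end{equation}

Define $\mu$ on $\U^n$ as follows. Choose $j\in\{1,\dots,L\}$ uniformly, then $r\in\mathcal R_j$ uniformly, and then $u^n$ uniformly subject to $u_j^n\in\T_r$. Given $x^n\in\T_Q$, define $\kappa$ by drawing $\xi$ and then drawing $u^n$ uniformly among the sequences that have joint type $\tau$ with $x^n$.

Suppose that $\kappa_j(u_j^n)>0$. Let $\sigma$ be the joint type of $(x^n,u_j^n)$, and let $r=\sigma_{U_j}$. Then
\[
\frac{\kappa_j(u_j^n)}{\mu_j(u_j^n)}\le L\,|\mathcal R_j|\,\Pr\{\tau_{XU_j}=\sigma\}\,\frac{|\T_Q||\T_r|}{|\T_\sigma|}.
\]
The entries of $\sigma$ are bounded away from zero, so Stirling's formula bounds the last fraction by
\[
Cn^{(|\X|-1)(|\U_j|-1)/2}e^{nI_\sigma(X;U_j)}.
\]
Combine this with \eqref{eq:info}--\eqref{eq:count}, and use $1/\eta\le e^t$. For a sufficiently large $B$, which we now fix,
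\[
\frac{\kappa_j(u_j^n)}{\mu_j(u_j^n)}\le C\eta^{-d_j}t^{d'_j/2}e^{nR_j-(BR_j-C)t}\le e^{nR_j-3t}.
\]
Apply Lemma~\ref{lem:cover} with $M_j=e^{nR_j-t}/(2N)$. By \eqref{eq:cost}, for each $x^n$ that it serves, the resulting codebook contains a word with $\Gamma\le Ct$, except with probability $Ce^{-2t}$. Since $\sum_{t\ge1}e^{-t}<1$, the codebooks for all $(v,t)$ fit into the remaining half of each message set.

\emph{Step 4: averaging.} If $x^n$ has inner type $Q$, we have shown that $\Pr\{\Gamma>Ct\mid x^n\}\le Ce^{-2t}$ for $t_0(Q)\le t\le t_1$. Since $\Gamma\le Cn$ and $e^{-2t_1}=O(n^{-4})$, it follows that
\[
\E[\Gamma\mid x^n]\le Ct_0(Q).
\]
Apply the one-dimensional Berry--Esseen theorem to the finitely many variables $\ip{\alpha_v-\alpha_{v'}}{W_n}$. It gives
\[
\Pr\{\eta\le z\}\le C(z+n^{-1/2}),\qquad 0\le z<1.
\]
Together with $\E|W_n|^2\le1$, this shows that $\E[t_0(Q)\mathbf 1\{Q\text{ inner}\}]\le C$.

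The typical types that are not inner have probability $O((\log n)^2/\sqrt n)$. For them, \eqref{eq:coarseup} and part 1 of Lemma~\ref{lem:lp} give $\E[\Gamma\mid x^n]\le C\log n$. Atypical types contribute $O(1/n)$. Hence some realization of the codebook satisfies
\begin{equation}
\E\,\Gamma\le C.\label{eq:fineup}
\end{equation}

\medskip
\textbf{Converse}. Fix any code.

\emph{Step 5: a bound through types.} Let $\sigma$ be a type on $\X\times\U_j$. Each word of $\mathcal C_j$ has joint type $\sigma$ with at most $e^{nH_\sigma(X|U_j)}$ source sequences. Each of these has probability at most $e^{-nH(\sigma_X)}$. Thus
\[
\Pr\{P_{XU_j}=\sigma\}\le e^{n(R_j-I_\sigma(X;U_j))}.
\]
There are polynomially many types, so for a suitable $C$ the event
\[
\mathcal G=\big\{Q\text{ is typical and }I_j(P)\le R_j+C(\log n)/n\text{ for all }j\big\}
\]
has probability $1-O(n^{-2})$. By the Lipschitz property of $D(\cdot,\cdot)$,
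\begin{equation}
\phi(P)\ge D(Q,R)-C\frac{\log n}n\quad\text{on }\mathcal G.\label{eq:coarsedown}
\end{equation}

\emph{Step 6: rigidity.} Assume regularity and fix $v$. Write $k_j=k_{j,v}$ and $h=n(P-q)$, and put
\[
S_v=n(\phi(P)-D)-\sqrt n\ip{\alpha_v}{W_n},\qquad F_i=\ip{f_i-\alpha_v}h,\qquad G_j=\ip{\imath_j}h+\tfrac12k_j\log n.
\]
We claim that
\begin{equation}
\E(\beta_v\log n-S_v)^+\le Cr_n.\label{eq:claim}
\end{equation}
By \eqref{eq:tangent}, $F_i\le S_v$ for every $i$. By \eqref{eq:dual}, every $(\lambda,s)\in A_v$ satisfies
\begin{equation}
\sum_{i\in K_v}\lambda_iF_i+\sum_{j\in J_v}s_j\ip{\imath_j}h=0.\label{eq:balance}
\end{equation}
If $J_v$ is empty, then $S_v\ge0=\beta_v$ and the claim holds. Otherwise let $G=\max_{j\in J_v}G_j$. Using \eqref{eq:balance} at a point that attains $\beta_v$, we get
\[
\beta_v\log n-S_v\le\sum_{j\in J_v}s_jG_j\le CG^+.
\]
The complement of $\mathcal G$ contributes $O(1/n)$ to \eqref{eq:claim}. It therefore suffices to prove $\E[G^+\mathbf 1_{\mathcal E}]\le Cr_n$, where
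\[
\mathcal E=\mathcal G\cap\{S_v<\beta_v\log n\}.
\]

On $\mathcal E$ we have $Q=p_0+o(1)$, $I_j(P)\le R_j+o(1)$ and $\phi(P)\le D+o(1)$, uniformly over codes. Every limit point of such types is a minimizer. By compactness and regularity, there is $c_0>0$ such that $\min_uP_U(u)\ge c_0$ on $\mathcal E$.

Now choose $(\lambda,s)\in A_v$ with $\lambda_i>0$ for all $i\in K_v$ and $s_j>0$ for all $j\in J_v$. This is possible because $A_v$ is convex. On $\mathcal E$ we have $F_i\le\beta_v\log n$, and \eqref{eq:tangent} gives $\ip{\imath_j}h\le C\log n$. Thus every term of \eqref{eq:balance} is at most $C\log n$. The terms sum to zero, so each is also at least $-C\log n$. Together with $\ip1h=0$, this bounds all the generators of $\Lambda_v$. Hence, for each fixed $g\in\Lambda_v$, on $\mathcal E$ the statistic $n\ip gP$ lies in a deterministic interval of length $C\log n$.

For each $j\in J_v$, choose $k_j$ functions in $\Lambda_v\cap\F(X,U_j)$ that are linearly independent modulo $\F(U_j)$. The event $G_j\ge\ell$ says that $n\ip{\imath_j}P\ge nR_j-z$, with $z=\frac12k_j\log n-\ell$. Lemma~\ref{lem:local} and a union bound over $j$ give
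\[
\Pr\{\mathcal E,\ G\ge\ell\}\le C(\log n)^Ce^{-\ell}.
\]
Integrating the minimum of this bound and $1$ over $\ell\ge0$ proves \eqref{eq:claim} with $r_n=\log\log n$.

Suppose next that $s$ is constant on $A_v$. Then the chosen point attains $\beta_v$, and \eqref{eq:balance} becomes
\[
\sum_{i\in K_v}\lambda_i(F_i-\beta_v\log n)+\sum_{j\in J_v}s_jG_j=0.
\]
Let $\ell\ge0$ be an integer. On $\mathcal E\cap\{\ell\le G<\ell+1\}$, every term is at most $C(\ell+1)$, and hence at least $-C(\ell+1)$. On this event the deterministic intervals can therefore be taken of length $C(\ell+1)$. Lemma~\ref{lem:local} now gives
\[
\Pr\{\mathcal E,\ \ell\le G<\ell+1\}\le C(\ell+1)^Ce^{-\ell}.
\]
Multiplying by $\ell+1$ and summing proves \eqref{eq:claim} with $r_n=1$.

For every outcome there is a $v$ with $\psi(W_n)=\ip{\alpha_v}{W_n}$ and $\beta(W_n)\le\beta_v$. So $\Gamma\ge-\sum_v(\beta_v\log n-S_v)^+$, and every code satisfies
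\begin{equation}
\E\,\Gamma\ge-Cr_n.\label{eq:finedown}
\end{equation}

\medskip
\textbf{Gaussian approximation}. The first equality in (a) follows from \eqref{eq:coarseup} and \eqref{eq:coarsedown}. By \eqref{eq:psi} and the central limit theorem, $\sqrt n(D(Q,R)-D)$ converges in law to $\psi(W)$. Its absolute value is at most $C|W_n|$, so the means converge as well. The support of $\psi(W)$ is an interval, possibly a point. Hence, for every $\delta>0$,
\[
\Pr\{\psi(W)\le z_\epsilon-\delta\}<1-\epsilon<\Pr\{\psi(W)<z_\epsilon+\delta\}.
\]
With \eqref{eq:coarseup} and \eqref{eq:coarsedown}, this gives the expansion of $\Delta_n(\epsilon)$ and proves (a).

For (b) we use \cite[Theorem 1]{bonis}: a normalized sum of $n$ i.i.d.\ centered vectors, with identity covariance and finite fourth moment, is within $O(n^{-1/2})$ of the standard Gaussian law in the Wasserstein distance of order $2$. After a linear change of coordinates in $\mathbb W$, this gives a coupling with $\E|W_n-W|^2\le C/n$. As $\psi$ is Lipschitz,
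\[
\E\psi(W_n)=a+O(n^{-1/2}).
\]
If $\beta(W_n)\ne\beta(W)$, then either $|W_n-W|>n^{-1/3}$, or $W$ is within $n^{-1/3}$ of one of finitely many hyperplanes. Both events have probability $O(n^{-1/3})$, so
\[
\E\beta(W_n)=b+O(n^{-1/3}).
\]
Substituting these estimates in \eqref{eq:fineup} and \eqref{eq:finedown} proves \eqref{eq:main}. The last assertion of (b) is contained in Lemma~\ref{lem:lp}.
\end{IEEEproof}

\section{Examples}\label{sec:examples}

We now verify regularity for total variation and compute the constants. We then evaluate them for particular two-node and cascade networks. Put
\[
\omega_x=\sqrt{\frac{p_0(x)(1-p_0(x))}{2\pi}}=\frac12\E|W(x)|.
\]
We view a function of $(x,u)$ as an array with rows $x$ and columns $u$.

\begin{lemma}\label{lem:regular}
If $p>0$ and $\phi=\|\cdot-p\|_{TV}$, then $(p_0,\phi,R)$ is regular for all positive rates.
\end{lemma}
\begin{IEEEproof}
Expansion \eqref{eq:pieces} holds with the $f_i$ equal to the indicators of the sets $S$ such that $\{q>p\}\subseteq S\subseteq\{q\ge p\}$. If $D=0$, the only minimizer is $p$. Let $D>0$, and let $q$ be any minimizer.

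Suppose that $q_U(u)=0$, and let $\delta_u$ be the point mass at $u$. Then $q_\epsilon=(1-\epsilon)q+\epsilon\,p_0\times\delta_u$ is feasible, because mutual information is convex in the channel. For small $\epsilon$, column $u$ stays below $p$, while all other positive entries decrease. So $\phi(q_\epsilon)=\sum(q_\epsilon-p)^+<D$, a contradiction. Thus $q_U>0$.

If $q$ has a zero entry, let $j$ be the largest index for which $q_{XU_j}$ has one. Put $q'=q_{XU_{j+1}}\,p_{U|XU_{j+1}}$. Then $q'>0$ and
\[
\phi(q')=\|q_{XU_{j+1}}-p_{XU_{j+1}}\|_{TV}\le D.
\]
Replace $q$ by $(1-\epsilon)q+\epsilon q'$. For $l>j$, this leaves $I_l$ unchanged. For $l\le j$, the entropy $H(U_l)$ changes by $O(\epsilon)$. The entropy $H(X,U_l)$ increases by at least $c\epsilon\log(1/\epsilon)-C\epsilon$, because $q_{XU_l}$ has a zero. So $I_l$ decreases for small $\epsilon$, and the mixture is a strictly positive minimizer.
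\end{IEEEproof}

\begin{lemma}\label{lem:tv}
Let $p>0$ and $\phi=\|\cdot-p\|_{TV}$.
\begin{enumerate}
\item If $D=0$, then $\Delta_n=n^{-1/2}\sum_x\omega_x+O(1/n)$.
\item Let $D>0$, and suppose that $s$ is constant on $A$. This always holds if $L=1$. Put
\[
\bar\imath=\sum_{j\in J}s_j\imath_j,\qquad\theta_x=1-\max_u\bar\imath(x,u)+\min_u\bar\imath(x,u).
\]
Then $\theta_x\ge0$ and $a=\sum_x\theta_x\omega_x$. The cones $\Omega_v$ correspond to the sign patterns of $w$ on $\{x:\theta_x>0\}$. For a given cone, call a cell $(x,u)$ \emph{free} if either
\begin{itemize}
\item $u$ minimizes $\bar\imath(x,\cdot)$, and $\theta_x=0$ or $w(x)>0$; or
\item $u$ maximizes $\bar\imath(x,\cdot)$, and $\theta_x=0$ or $w(x)<0$.
\end{itemize}
Call the other cells \emph{pinned}. Then $\Lambda_v$ is spanned by $1$, the indicators of the pinned cells, and the $\imath_j$ with $s_j>0$.
\item If $D>0$ and $L=1$, then
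\[
k_{1,v}=\#\{\text{pinned cells}\}-\#\{\text{columns without a free cell}\}+\chi.
\]
Here $\chi=0$ if $\imath_1$ is constant on the free cells of each column, and $\chi=1$ otherwise.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
If $D=0$, then $q=p$, and the objective of the linear program \eqref{eq:lp} in the Appendix is $\frac12\sum|h(x,u)|\ge\frac12\sum|w(x)|$. Let $w$ have no zero entry. Take $h(x,u)=w(x)q(u)$ if $w(x)>0$, and $h(x,u)=w(x)q(u|x)$ if $w(x)<0$. This attains the bound. Row $x$ contributes to $\ip{\imath_j}h$ the quantity $-|w(x)|$ times a relative entropy between $q_{U_j}$ and $q_{U_j|X=x}$, in one order or the other. For $j\in J$ we have $I_j(q)>0$, so $\ip{\imath_j}h<0$. Thus $\psi(w)=\frac12\sum|w(x)|$, and complementary slackness gives $s=0$ on every $A_v$. Part 1 follows from Theorem~\ref{th:main}(b).

Let $D>0$. The mixtures $f=\sum_i\lambda_if_i$ are exactly the $[0,1]$-valued functions that equal $1$ on $\{q>p\}$ and $0$ on $\{q<p\}$. Condition \eqref{eq:dual} reads $f=\alpha-\bar\imath$, with $\alpha\in\F(X)$. In any row where $q$ differs from $p$, the function $f$ takes both values $0$ and $1$, so $\theta_x=0$. Such a row exists. For $L=1$, this equation determines $s$.

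In every other row, the only restriction is
\[
\max_u\bar\imath(x,u)\le\alpha(x)\le1+\min_u\bar\imath(x,u).
\]
So $\alpha$ ranges over a box with side lengths $\theta_x$, at least one of which is zero. Therefore $\psi(w)$ is a linear function plus $\frac12\sum_x\theta_x|w(x)|$. This gives $a$ and the cones.

At the vertex $\alpha_v$, the pinned cells are exactly those with $0<f<1$. The sets $S$ indexed by $K_v$ must satisfy $\{f=1\}\subseteq S\subseteq\{f>0\}$. All such sets occur, as one sees by including each cell independently with probability $f$. Their differences give the indicator of each pinned cell. Moreover, $\mathbf 1_S-\alpha_v=(\mathbf 1_S-f)-\bar\imath$, and $\mathbf 1_S-f$ vanishes on the free cells. This identifies $\Lambda_v$.

For $L=1$, we have $k_{1,v}=\dim(\Lambda_v+\F(U))-|\U|$. The pinned indicators and $\F(U)$ span the functions that are constant on the free cells of each column. This space has one dimension for each pinned cell and one for each column with a free cell. Adding $\imath_1$ raises the dimension by $\chi$.
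\end{IEEEproof}

In the next two examples, we average a positive minimizer over the symmetries of $p$. By convexity, the result is again a positive minimizer.

\begin{example}[A gap of order $n^{-1/2}$]
Let $L=1$, $\X=\{0,1,*\}$ and $p_0=(\frac{1-\gamma}2,\frac{1-\gamma}2,\gamma)$, with $0<\gamma<1$. Under the target, $Y$ is a uniform bit if $X=*$. Otherwise $Y$ is $X$ flipped with probability $\epsilon\in(0,\frac12)$. Every rate in $(0,I_1(p))$ has the form $R=(1-\gamma)(\log2-h_2(\delta))$, with $\epsilon<\delta<\frac12$. The symmetric minimizer replaces $\epsilon$ by $\delta$. Here $s=1/\log\frac{1-\delta}\delta$, $\theta_0=\theta_1=0$ and $\theta_*=1$. No cell is pinned, so
\[
\Delta_n=(1-\gamma)(\delta-\epsilon)+\sqrt{\frac{\gamma(1-\gamma)}{2\pi n}}+s\,\frac{\log n}{2n}+O\Big(\frac1n\Big).
\]
\end{example}

\begin{example}[A large logarithmic term]
Let $L=1$, let $X$ be uniform on $\mathbb Z_\ell$, and let $p(y|x)=\nu(y-x)$ with $\nu>0$. Let $0<R<\log\ell-H(\nu)$. A symmetric minimizer has $q(y|x)=\nu'(y-x)$. All $\theta_x$ are equal, and hence zero. So $s=1/\log(\max\nu'/\min\nu')$.

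Suppose that $\ell'$ entries of $\nu'$ lie strictly between its minimum and its maximum. Then $\ell\ell'$ cells are pinned, and every column has free cells with two different values of $\imath_1$. Therefore
\[
\Delta_n=D+(1+\ell\ell')\,s\,\frac{\log n}{2n}+O\Big(\frac1n\Big).
\]
If $\nu$ has distinct entries and $R$ is close to $\log\ell-H(\nu)$, then $\nu'$ is close to $\nu$. In that case $\ell'=\ell-2$, and the factor $1+\ell\ell'$ equals $(\ell-1)^2$.
\end{example}

The next lemma treats criteria that are smooth at $q$. These include ordinary distortion measures, and weighted sums of distortions in successive refinement.

\begin{lemma}\label{lem:smooth}
Let $(p_0,\phi,R)$ be regular with $m=1$, and let $R_1>\dots>R_L>0$. Suppose that $J=\{1,\dots,L\}$ and that some point of $A$ has all $s_j>0$. Then
\[
\Delta_n=D+\sum_{j=1}^L(L-j+1)\,s_j\,\frac{\log n}{2n}+O\Big(\frac1n\Big).
\]
\end{lemma}
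\begin{IEEEproof}
We first show that $\imath_j\notin\F(X,U_{j+1})+\F(U)$. Otherwise the identity $\sum_xp_0(x)e^{\imath_j(x,u)}=1$ forces the summand in $\F(U)$ to depend only on $u_{j+1}$. Then $q(x|u_j)=q(x|u_{j+1})$, so $R_j=R_{j+1}$, where $R_{L+1}=0$. This is excluded.

Apply this fact to the smallest index with a nonzero coefficient in a linear combination of the $\imath_j$. It shows that the $\imath_j$ are independent modulo $\F(X)$. So $A$ is a single point, $a=0$, and $\Lambda_1=\mathrm{span}\{1,\imath_1,\dots,\imath_L\}$. It also shows that $\Lambda_1\cap\F(X,U_j)=\mathrm{span}\{1,\imath_j,\dots,\imath_L\}$, and that $\Lambda_1\cap\F(U_j)$ contains only constants. Hence $k_{j,1}=L-j+1$.
\end{IEEEproof}

\begin{example}[A cascade in which both links are active]
Let $L=2$, let $X$ be uniform on $\mathbb Z_2^2$, and let $U=(Y,Z)\in\mathbb Z_2^2$. Take total variation from the target with $p(u|x)=\epsilon$ for each $u\ne x$. Choose $0<\epsilon<\rho_1<\rho_2<\frac14$, and put $\rho_0=1-\rho_1-2\rho_2$. Let $q(u|x)=\nu'(u-x)$, where $\nu'$ gives the masses $\rho_0,\rho_1,\rho_2,\rho_2$ to $00,10,01,11$. Set
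\[
R_1=\log4-H(\nu'),\qquad R_2=\log2-h_2(2\rho_2).
\]
Then $R_1>R_2>0$. Near $q$, the criterion is affine with $f_1=\mathbf 1\{u\ne x\}$. The function $f_1+s_1\imath_1+s_2\imath_2$ is constant for
\[
s_1=\frac1{\log(\rho_0/\rho_1)}>0,\qquad s_2=\frac{s_1\log(\rho_2/\rho_1)}{\log\big((1-2\rho_2)/(2\rho_2)\big)}>0.
\]
Every feasible $\tau$ therefore has $\phi(\tau)-\phi(q)\ge-\sum_js_j\ip{\imath_j}{\tau-q}\ge0$, so $q$ is a minimizer. By Lemmas~\ref{lem:regular} and~\ref{lem:smooth},
\[
\Delta_n=\rho_1+2\rho_2-3\epsilon+\Big(s_1+\frac{s_2}2\Big)\frac{\log n}n+O\Big(\frac1n\Big).
\]
\end{example}

\section{Appendix}

Besides duality, we use two facts about linear programs. By Hoffman's bound \cite{hoffman}, a feasible system $Mh\le y$ has a solution with $|h|\le C|y|$, where $C$ depends only on $M$. By the Goldman--Tucker theorem \cite{gt}, a linear program with a finite optimum has an optimal solution that satisfies strictly every inequality whose multiplier vanishes in all optimal dual solutions.

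\begin{lemma}\label{lem:lp}
Let $(p_0,\phi,R)$ be regular.
\begin{enumerate}
\item The set $A$ is a nonempty polytope, and $\psi(w)=\max_A\ip{\alpha_{\lambda,s}}w$. The error in \eqref{eq:psi} is $O(|w|^2)$. If $D(p_0,\cdot)$ is differentiable at $R$, then $s_j=-\partial D/\partial R_j$ throughout $A$.
\item For $w\in\Omega_v$ there is $h=h(w)\in\Lambda_v^\perp$ with $h_X=w$, $|h|\le C|w|$, and
\begin{equation}
\ip{f_i}h\le\psi(w)\quad(1\le i\le m),\qquad\ip{\imath_j}h\le0\quad(j\in J).\label{eq:opt}
\end{equation}
\item For each $v$ there is $h^\circ\in\Lambda_v^\perp$ such that $w^\circ=h^\circ_X$ lies in $\Omega_v$ and $|w^\circ|\le1/2$. The pair $(h^\circ,w^\circ)$ satisfies \eqref{eq:opt}, strictly for $i\notin K_v$ and for $j\in J\setminus J_v$.
\item For each $v$ there is $\zeta$ with $\zeta_X=0$, $\ip{f_i}\zeta\le\beta_v$ for $i\in K_v$, and $\ip{\imath_j}\zeta\le-k_{j,v}/2$ for $j\in J_v$.
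\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For $w\in\mathbb W$, consider the linear program
\begin{equation}
\tilde\psi(w)=\min\big\{\max_i\ip{f_i}h:\ h_X=w,\ \ip{\imath_j}h\le0\ (j\in J)\big\}.\label{eq:lp}
\end{equation}
It is feasible by \eqref{eq:slater}, and its dual is $\max_A\ip{\alpha_{\lambda,s}}w$.

Suppose that a feasible $h$ for $w=0$ had a negative objective. For small $\delta>0$, a short step from $q$ in the direction $h+\delta h_0$ would remain feasible and decrease $\phi$. This contradicts the minimality of $q$. So $\tilde\psi(0)=0$, and $A\ne\emptyset$ by duality. Pairing \eqref{eq:dual} with $h_0$ gives $\sum_js_jR_j\le\max_i\ip{f_i}{h_0}$, so $A$ is bounded.

By Hoffman's bound, \eqref{eq:lp} has an optimal solution $h(w)$ with $|h(w)|\le C|w|$. For a large constant $B$ and small $w$, the distribution $q+h(w)+B|w|^2h_0$ is feasible for $(p_0+w,R)$, by \eqref{eq:taylor} and \eqref{eq:slater}. Hence
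\[
D(p_0+w,R)\le D+\tilde\psi(w)+C|w|^2.
\]
In the other direction, \eqref{eq:dual} and \eqref{eq:tangent} give, for all $(\lambda,s)\in A$ and all $Q,R'$,
\[
D(Q,R')\ge D+\ip{\alpha_{\lambda,s}}{Q-p_0}-\sum_{j\in J}s_j\big(R'_j-R_j+\KL(Q\|p_0)\big).
\]
Taking $R'=R$ shows that $\psi=\tilde\psi$, with error $O(|w|^2)$ in \eqref{eq:psi}. Taking $Q=p_0$ shows that $-s$, extended by zero outside $J$, is a subgradient of $D(p_0,\cdot)$ at $R$. This proves part 1.

For $w\in\Omega_v$, the set of optimal dual solutions is $A_v$. By complementary slackness, every optimal $h$ has $\ip{f_i}h=\ip{\alpha_v}w$ for $i\in K_v$ and $\ip{\imath_j}h=0$ for $j\in J_v$. So $h\in\Lambda_v^\perp$, which proves part 2. Part 3 follows by applying the Goldman--Tucker theorem at any $w^\circ\in\Omega_v$ with $|w^\circ|\le1/2$.

For part 4, minimize $\max_{i\in K_v}\ip{f_i}\zeta$ subject to $\zeta_X=0$ and $\ip{\imath_j}\zeta\le-k_{j,v}/2$ for $j\in J_v$. A large multiple of $h_0$ is feasible. The dual maximizes $\frac12\sum_js_jk_{j,v}$ over the points of $A$ supported on $K_v$ and $J_v$. Pairing \eqref{eq:dual} with $h^\circ$ shows that each such point has $\ip{\alpha_{\lambda,s}}{w^\circ}=\psi(w^\circ)$. These points are therefore exactly those of $A_v$, and the optimal value is $\beta_v$.
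\end{IEEEproof}

\begin{lemma}\label{lem:cover}
Let $\mu$ be a distribution on $\U^n$, and let $M_1,\dots,M_L\ge1$. There is a random codebook $\mathcal C$ with $|\mathcal C_j|\le M_j$ and the following property. If the marginals on $\U_j^n$ of a distribution $\kappa$ satisfy $\kappa_j\le\delta M_j\mu_j$ for all $j$, then
\[
\Pr\{\mathcal C\cap\mathrm{supp}\,\kappa=\emptyset\}\le2L\delta.
\]
\end{lemma}
\begin{IEEEproof}
Taking marginals shows that the hypothesis persists when $M_j$ is replaced by $\min_{l\le j}M_l$. So assume $M_1\ge\dots\ge M_L$, and round each $M_j$ down to a power of two $M'_j$.

Form a forest with $M'_L$ roots at level $L$, in which each vertex at level $j+1$ has $M'_j/M'_{j+1}$ children at level $j$. Label the roots independently according to $\mu_L$. Label the children of a vertex conditionally independently, according to $\mu_j$ given the label of that vertex. Let $\mathcal C$ be the set of labels at level $1$.

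Let $S$ be the average of $\kappa/\mu$ over the $M'_1$ leaves, so that $\E S=1$. Leaves in different trees are independent. If the nearest common ancestor of two leaves is at level $j$, the product of their terms has mean $\sum\kappa_j^2/\mu_j\le\delta M_j$. Here $j=1$ means that the leaves coincide. Such pairs form a fraction at most $1/M'_j$ of all ordered pairs. Hence
\[
\mathrm{Var}\,S\le\sum_j\delta M_j/M'_j\le2L\delta,
\]
and Chebyshev's inequality bounds $\Pr\{S=0\}$ as claimed.
\end{IEEEproof}

\begin{lemma}\label{lem:local}
Let $(p_0,\phi,R)$ be regular. Fix $j$, a number $c_0>0$, and functions $g_1,\dots,g_k\in\F(X,U_j)$ that are linearly independent modulo $\F(U_j)$. There is $C$ such that, for every code, every real $z$, and every cube $\mathcal B\subset\mathbb R^k$ of side $\rho\ge1$,
\[
\Pr\Big\{\min_uP_U(u)\ge c_0,\ \ n\ip{\imath_j}P\ge nR_j-z,\ \ \big(n\ip{g_l}P\big)_{l\le k}\in\mathcal B\Big\}\le Ce^z\Big(\frac\rho{\sqrt n}\Big)^k.
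\]
\end{lemma}
\begin{IEEEproof}
Fix a word $u_j^n\in\mathcal C_j$ in which every letter occurs at least $c_0n$ times. If $(x^n,u_j^n)$ satisfies the second condition, then
\[
p_0^n(x^n)\le e^{z-nR_j}q^n(x^n|u_j^n).
\]
There are at most $e^{nR_j}$ words. So it suffices to bound the probability of the third condition by $C(\rho/\sqrt n)^k$ when $X^n$ has the product law $q^n(\cdot|u_j^n)$. This is trivial for $k=0$.

Let $k\ge1$, write $g=(g_1,\dots,g_k)$, and fix $x^0\in\X$. By the independence assumption, the vectors $g(x,u_j)-g(x^0,u_j)$ span $\mathbb R^k$. Choose among them a basis
\[
y_l=g(x^l,u^l)-g(x^0,u^l),\qquad1\le l\le k.
\]
Choose $k$ disjoint sets of $\lfloor c_0n/k\rfloor$ positions, such that the word has the letter $u^l$ throughout set $l$. Call a position of set $l$ \emph{open} if its source letter is $x^0$ or $x^l$. Since $q>0$, each set has at least $cn$ open positions, except with exponentially small probability.

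Condition on the set of open positions and on all source letters elsewhere. The vector $(n\ip{g_l}P)_{l\le k}$ is then a constant plus $\sum_lN_ly_l$. The $N_l$ are independent binomial variables, with at least $cn$ trials and fixed parameters in $(0,1)$. Each value of $(N_1,\dots,N_k)$ has probability at most $Cn^{-k/2}$. Because the $y_l$ form a basis, at most $C\rho^k$ such values put the vector in $\mathcal B$.
\end{IEEEproof}

\end{document}
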